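# A Simple Push-Relabel Algorithm for Submodular Function Minimization and Its Parametric Extension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer and Iwata showed that a push-relabel algorithm minimizes a submodular function on $n$ elements in $O(n^7\gamma+n^8)$ time, where $\gamma$ is the cost of one evaluation and arithmetic operations have unit cost. We give a short proof of this result with the better bound $O(n^5\gamma+n^6)$, first attained by Orlin. A push in our algorithm moves one element in one total order, and the analysis consists of two elementary lemmas. The same lemmas show that a strong map sequence of $k$ functions can be minimized on-line in $O((n^5+kn^2)\gamma+n^6+kn^3)$ time. This is within the bound of Fleischer and Iwata throughout their range $k=O(n^5)$.

## 1 Introduction

Let $V$ be a set of $n\ge1$ elements. A function $f:2^V\to\mathbf R$ is *submodular* if

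$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\subseteq V).$$

In *submodular function minimization* (SFM), we have an oracle that evaluates $f$ in time $\gamma$, and we seek a set of least value. Grötschel, Lovász, and Schrijver [9] solved this problem in strongly polynomial time by the ellipsoid method. Combinatorial algorithms, descended from the work of Cunningham [1], were found by Iwata, Fleischer, and Fujishige [10] and by Schrijver [16].

Fleischer and Iwata [5] placed Schrijver's exchange subroutine in the push-relabel framework of Goldberg and Tarjan [8] and obtained the bound $O(n^7\gamma+n^8)$. They extended this bound to strong map sequences of $O(n^5)$ functions. Vygen [17] proved the same bound for Schrijver's own algorithm. Orlin [15] reached $O(n^5\gamma+n^6)$, and Nagano [14] gave a parametric version of Orlin's algorithm. Cutting plane methods are now faster: the randomized algorithm of Ene and Nguyen [4] takes $\widetilde O(n^2\gamma+n^3)$ time.

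Our concern is the simplicity of the proof. Each of the combinatorial algorithms just mentioned, and each later simplification known to us, needs a substantial device to make progress independent of the function values.

- The algorithms in [5, 16, 17] solve a triangular linear system for each exchange. They repeat exchanges to delete one arc of an auxiliary graph, and then need an argument about the order in which arcs are scanned to control their reappearance.
- Orlin [15] keeps a separate labeling for each extreme base, and solves a linear system to move many elements at once.
- The simple algorithm of Iwata and Orlin [12] avoids such systems, but its basic form is only weakly polynomial. Its strongly polynomial form uses the outer framework of [10], which discovers implications valid for all minimizers and contracts their cycles. Kamiyama's recent fully combinatorial $O(n^5\gamma+n^6)$ algorithm [13] also uses that framework.

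In this paper, we replace these devices by a selection rule. An element with excess is moved past all elements of smaller label, and this is done *in the order where it stands latest*, among the orders in which it precedes such an element. Under this rule, excess travels strictly downward with respect to an integer height that never decreases and never exceeds $n^2$. Hence $n^3+1$ passes over the ground set suffice, and the running time is $O(n^5\gamma+n^6)$. The only linear algebra is the usual Carathéodory reduction. Even this can be omitted if one is content with $O(n^7\gamma+n^8)$.

The rule and the height function are, to our knowledge, new. The other ingredients are borrowed. Convex combinations of extreme bases and their reduction come from [1], and valid labelings from [5, 8]. Moves of a single element occur in [15, 16], and passes called waves in [8, 12]. Orlin's practice [15] of letting each element select an extremal order, with progress measured element by element, suggested our approach. The reuse of labels in the parametric problem is due to Gallo, Grigoriadis, and Tarjan [7], and was carried over to strong maps in [5, 11].

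Section 2 treats SFM and Section 3 the parametric problem. Section 4 recovers the two applications in [5].

### Notation and Definitions

As in [5], arithmetic operations and comparisons have unit cost. By subtracting a constant, we may assume $f(\emptyset)=0$. For $x\in\mathbf R^V$ and $X\subseteq V$, write $x(X)=\sum_{v\in X}x(v)$. Submodularity gives

$$f(X\cup\{v\})-f(X)\ \ge\ f(Y\cup\{v\})-f(Y)\qquad(X\subseteq Y\subseteq V\setminus\{v\}).\tag{1}$$

A *base* is a vector $x$ with $x(V)=f(V)$ and $x(X)\le f(X)$ for all $X$. Given a total order $\prec$ on $V$, let $L(v)=\{u\mid u\prec v\}$. The *greedy vector* of $\prec$, introduced by Edmonds [3], is

$$y(v)=f(L(v)\cup\{v\})-f(L(v))\qquad(v\in V).$$

By (1), replacing $L(v)$ with $L(v)\cap X$ does not decrease the right side. Summing over $v\in X$ gives

$$y(X)\le f(X),\quad\text{with equality if $X$ is an initial segment of }\prec.\tag{2}$$

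For an indexed order $\prec_i$, we denote its greedy vector by $y_i$ and the *position* of $v$ by $p_i(v)=|\{u\mid u\preceq_i v\}|$.

## 2 Submodular Function Minimization

### 2.1 Convex Combinations and Valid Labelings

The algorithm keeps a family of total orders $\prec_i$ $(i\in I)$, with positive weights $\lambda_i$ that sum to one. These represent the base

$$x=\sum_{i\in I}\lambda_iy_i.$$

It also keeps a labeling $d:V\to\{0,1,\dots,n\}$.

**Definition 2.1** *The labeling $d$ is* valid *if*

- (V1) *$d(v)>0$ implies $x(v)\ge0$, and*
- (V2) *$u\prec_i v$ implies $d(u)\le d(v)+1$, for every $i\in I$.*

We regard a positive value $x(s)$ as excess, to be removed unless $d(s)=n$. Moving $s$ later in an order transfers excess to the elements it passes. The difficulty is that some of these may have the same label as $s$, and may send the excess back through another order. The linear systems in [5, 15, 16] serve to cancel such side effects. We allow them, and arrange that they cannot form a cycle.

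### 2.2 Push-Relabel with Heights

Call $v$ *early* in $\prec_i$ if $v\prec_i u$ for some $u$ with $d(u)<d(v)$. Define

$$\rho(v)=\max\{p_i(v)\mid i\in I,\ v\text{ is early in }\prec_i\},$$

with $\rho(v)=0$ if there is no such order. An early element is not last, so $0\le\rho(v)\le n-1$. The *height* of $v$ is

$$h(v)=n\,d(v)-\rho(v).$$

The algorithm has three operations.

**Push$(s)$** applies when $x(s)>0$ and $\rho(s)>0$. Choose $i$ such that $s$ is early in $\prec_i$ and $p_i(s)=\rho(s)$. Let $t$ be the last element of $\prec_i$ with $d(t)<d(s)$. Form $\prec'$ from $\prec_i$ by moving $s$ to the place immediately after $t$, and let $y'$ be its greedy vector. By (1), $\eta=y_i(s)-y'(s)$ is nonnegative.

- If $\lambda_i\eta\le x(s)$, replace $\prec_i$ by $\prec'$, keeping its weight. The push is *saturating*.
- Otherwise, add $\prec'$ to the family with weight $x(s)/\eta$, and subtract this amount from $\lambda_i$. The push is *nonsaturating*, and it makes $x(s)=0$.

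In both cases $x(s)$ stays nonnegative. By the choice of $t$, the element $s$ is not early in $\prec'$.

**Relabel$(s)$** applies when $x(s)>0$, $\rho(s)=0$, and $d(s)<n$. It increases $d(s)$ by one.

**Reduce** deletes orders and changes weights so that $|I|\le n$ and $x$ is unchanged. This is possible by Carathéodory's theorem, since the vectors $y_i$ lie in the hyperplane $\{z\mid z(V)=f(V)\}$. When $|I|\le2n$ and the $y_i$ are known, the standard procedure takes $O(n^3)$ time. It performs one Gaussian elimination on the columns $(y_i,1)$, and then $O(n)$ steps of cost $O(n^2)$, each of which uses a linear dependence to remove a column.

Figure 1 gives the algorithm. We call one iteration of its main loop a *wave*.

```
Start with one arbitrary order, of weight 1, and with d = 0.
Repeat
    List the elements s with d(s) < n by nonincreasing height.
    For each s in this list,                       [ discharge s ]
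        While x(s) > 0 and ρ(s) > 0, Push(s).
        If x(s) > 0, Relabel(s).
    Reduce.
until the wave has changed no height.
Choose j in {0, 1, ..., n} that is the label of no element.
Return W = {v | d(v) < j}.
```

Figure 1: The algorithm. The list is fixed at the start of each wave.

The value $j$ exists because there are only $n$ elements. A saturating push reduces the number of orders in which $s$ is early, and a nonsaturating push ends the discharge. Thus a discharge makes at most $|I|$ pushes and adds at most one order.

### Correctness and Complexity

Initially the labeling is valid and all heights are zero.

**Lemma 2.2** *Each operation preserves validity and decreases no height. Moreover:*

(a) *Relabel$(s)$ increases $h(s)$.*

(b) *If Push$(s)$ increases $x(v)$, then $h(v)<h(s)$ just before the push.*

*Proof.* Consider Push$(s)$, and let $S=\{v\mid s\prec_i v\preceq_i t\}$ be the set of elements that $s$ passes. By (V2) and the choice of $t$,

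$$d(v)\le d(t)+1\le d(s)\qquad(v\in S).\tag{3}$$

The only relations of $\prec'$ that are absent from $\prec_i$ are $v\prec' s$ for $v\in S$. By (3), they satisfy (V2) and make no element early. So an element that is early in $\prec'$ is early in $\prec_i$. Such an element is not $s$, and hence its position has not increased. Therefore no value of $\rho$ increases, and no height decreases.

Each element of $S$ loses the predecessor $s$, and each element outside $S\cup\{s\}$ keeps its predecessors. By (1), $x$ does not decrease on $S$, and it is unchanged outside $S\cup\{s\}$. Since $x(s)$ stays nonnegative, (V1) is preserved.

For (b), an element $v$ whose value increases must lie in $S$. If $d(v)<d(s)$, then $h(v)\le n\,d(s)-n<h(s)$. Otherwise (3) gives $d(v)=d(s)>d(t)$. Then $v\prec_i t$, so $v$ is early in $\prec_i$, and

$$\rho(v)\ge p_i(v)>p_i(s)=\rho(s).$$

Again $h(v)<h(s)$.

Next consider Relabel$(s)$. It preserves (V1) because $x(s)>0$. It preserves (V2) because $\rho(s)=0$ means that $d(s)\le d(v)$ whenever $s\prec_i v$. It raises $h(s)$ by at least $n-(n-1)=1$. It makes no other element early, so no other height decreases.

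Finally, Reduce keeps $x$ and $d$ and introduces no order. ∎

**Lemma 2.3** *If a wave starts with a valid labeling and changes no height, then the set $W$ in Figure 1 minimizes $f$.*

*Proof.* By Lemma 2.2, the heights are constant throughout the wave, and no element is relabeled. Hence the discharge of each listed element $v$ ends with $x(v)\le0$. Every element $s$ discharged later has $h(s)\le h(v)$, so its pushes do not increase $x(v)$, by Lemma 2.2(b). Thus, at the end of the wave, $x(v)\le0$ whenever $d(v)<n$.

In particular, $x\le0$ on $W$. Outside $W$ the labels exceed $j\ge 0$, so $x\ge0$ there by (V1). Hence $x(W)\le x(X)$ for all $X\subseteq V$.

If $v\in W$ and $u\notin W$, then $d(u)\ge d(v)+2$, and (V2) forces $v\prec_i u$ for every $i\in I$. So $W$ is an initial segment of every order. By (2),

$$f(W)=x(W)\le x(X)\le f(X)\qquad(X\subseteq V).\qquad∎$$

**Theorem 2.4** *The algorithm finds a minimizer of $f$ in at most $n^3+1$ waves, each taking $O(n^2\gamma+n^3)$ time. Its running time is $O(n^5\gamma+n^6)$.*

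*Proof.* The heights are integers that start at zero, never decrease, and never exceed $n^2$. Every wave but the last increases their sum, so there are at most $n^3+1$ waves. Lemma 2.3 shows that the output is a minimizer.

A wave starts with at most $n$ orders and adds at most $n$, so $|I|\le2n$ throughout. We store the orders, weights, and labels, and compute the rest when needed. Computing and sorting the heights takes $O(n^3)$ time.

At the start of the discharge of $s$, we find $y_i(s)$ and $p_i(s)$ for each $i$, and test whether $s$ is early in $\prec_i$. This takes $O(\gamma+n)$ time per order and gives $x(s)$. Each of the at most $2n$ pushes then takes $O(\gamma+n)$ time, since it needs only the coordinate $y'(s)$. The discharges of a wave therefore take $O(n^2\gamma+n^3)$ time. The same bound covers computing all the $y_i$ and applying Reduce. ∎

This proves the SFM bound of [5]. We add an observation that is not needed later: their bound can be reached with no linear algebra at all.

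**Proposition 2.5** *If Reduce is omitted, the algorithm still finds a minimizer, and it can be implemented in $O(n^7\gamma+n^8)$ time.*

*Proof.* The two lemmas and the count of waves are unaffected. There are $O(n^4)$ discharges, hence $O(n^4)$ nonsaturating pushes, and $|I|=O(n^4)$. After a saturating Push$(s)$ in $\prec_i$, the element $s$ is not early in $\prec_i$. By the proof of Lemma 2.2, this remains so until $s$ is relabeled. Each pair $(i,s)$ thus accounts for at most $n$ saturating pushes, giving $O(n^6)$ pushes in all.

Store $x$ and, for each order, its greedy vector, positions, and early elements. Updating these takes $O(n\gamma+n^2)$ time after a push, and $O(n|I|)$ time after each of the at most $n^2$ relabelings. At the start of the discharge of $s$, bucket sort the orders by $p_i(s)$ in $O(n+|I|)$ time. The heights take $O(n|I|)$ time per wave. These costs sum to $O(n^7\gamma+n^8)$. ∎

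## 3 Parametric Submodular Function Minimization

For submodular functions $f$ and $g$ on $V$, the *strong map* relation $f\to g$ means that

$$f(Z)-f(Y)\ge g(Z)-g(Y)\qquad(Y\subseteq Z\subseteq V).$$

For instance, $f+w\to f$ for every nonnegative vector $w$. Heights depend only on the orders and labels, so the count in Theorem 2.4 can be continued from one function to the next.

**Theorem 3.1** *Let $f_1,\dots,f_k$ be submodular functions on $V$. Suppose that $f_{\ell+1}\to f_\ell$ for all $\ell<k$, or that $f_\ell\to f_{\ell+1}$ for all $\ell<k$, and that we know which case holds. Then a minimizer of each function can be found with a total of $O(n^5+kn^2)$ evaluations and $O(n^6+kn^3)$ other operations. The function $f_{\ell+1}$ may be chosen after the minimizer of $f_\ell$ has been returned.*

*Proof.* Suppose first that $f_{\ell+1}\to f_\ell$ for all $\ell<k$. When the algorithm stops for $f_\ell$, keep the orders, weights, and labels, and resume the waves with $f_{\ell+1}$. Each $y_i(v)$ is a difference of function values on two nested sets, so the change of function does not decrease it. Hence no coordinate of $x$ decreases, and (V1) still holds. Condition (V2) and the heights are unaffected.

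By Lemma 2.3, every output is a minimizer. At most $n^3$ waves change a height in the entire run, and exactly one wave per function does not. Each of these at most $n^3+k$ waves uses $O(n^2)$ evaluations and $O(n^3)$ other operations.

In the other case, put $\bar f_\ell(X)=f_\ell(V\setminus X)-f_\ell(V)$. These functions are submodular and satisfy $\bar f_{\ell+1}\to\bar f_\ell$. Apply the first case and take complements. ∎

For $k=O(n^3)$, the total time has the same bound as a single minimization in Theorem 2.4. For $k=O(n^5)$, it is $O(n^7\gamma+n^8)$, which is the parametric result of [5]. For every $k$, the number of evaluations is within their bound $O(n^7+kn^2)$. The term $kn^3$ exceeds $O(n^8)$ only outside the range $k=O(n^5)$.

## 4 Applications

Let $w\in\mathbf R^V$ be a positive vector. The reductions below are known, and we include them to derive the running times.

### Finding a Weighted Minimizer

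To minimize $f(X)/w(X)$ over nonempty sets, we use Dinkelbach's method [2], as in [5]. Start with $X_0=V$. For $\ell\ge1$, put $\alpha_\ell=f(X_{\ell-1})/w(X_{\ell-1})$ and find a minimizer $X_\ell$ of $f_\ell=f-\alpha_\ell w$. If $f_\ell(X_\ell)=0$, then $X_{\ell-1}$ is optimal and we stop. Otherwise $f_\ell(X_\ell)<0$. In that case $X_\ell$ is neither empty nor equal to $X_{\ell-1}$, and $\alpha_{\ell+1}<\alpha_\ell$, so $f_{\ell+1}\to f_\ell$.

Adding the inequalities $f_\ell(X_\ell)\le f_\ell(X_\ell\cup X_{\ell+1})$ and $f_{\ell+1}(X_{\ell+1})\le f_{\ell+1}(X_\ell\cap X_{\ell+1})$ and using submodularity gives

$$(\alpha_\ell-\alpha_{\ell+1})\,w(X_{\ell+1}\setminus X_\ell)\le0.$$

Thus $X_{\ell+1}\subseteq X_\ell$, and at most $n$ functions are minimized. By Theorem 3.1, the total time is $O(n^5\gamma+n^6)$.

### Finding a Lexicographically Optimal Base

A base $x$ is *lexicographically optimal* if the list of ratios $x(v)/w(v)$, sorted increasingly, is lexicographically largest among all bases. Fujishige [6] proved that this holds if and only if $x(H)=f(H)$ for every set of the form $H=\{v\mid x(v)\le\xi w(v)\}$ with $\xi\in\mathbf R$.

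Following [6], start with $H_0=\emptyset$. While $H_{j-1}\ne V$, find a nonempty set $X_j\subseteq V\setminus H_{j-1}$ that minimizes

$$\frac{f(H_{j-1}\cup X)-f(H_{j-1})}{w(X)}.$$

Let $\xi_j$ be the minimum value. Put $x(v)=\xi_jw(v)$ for $v\in X_j$, and put $H_j=H_{j-1}\cup X_j$.

By construction, $x(H_j)=f(H_j)$. Also $\xi_j\le\xi_{j+1}$, since $X_j\cup X_{j+1}$ was a candidate at step $j$. So each of the sets $H$ above is some $H_j$. For any $Y\subseteq V$, the choice of $\xi_j$ and submodularity give

$$x(Y\cap X_j)\le f(H_{j-1}\cup(Y\cap X_j))-f(H_{j-1})\le f(Y\cap H_j)-f(Y\cap H_{j-1}).$$

Summing over $j$ yields $x(Y)\le f(Y)$. Hence $x$ is a base, and it is lexicographically optimal.

There are at most $n$ weighted minimizations, so the running time is $O(n^6\gamma+n^7)$. This is a factor of $n$ above our bound for SFM, and a factor of $n$ below the bound in [5].
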